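# A Short Proof of the Generalization Error Formula for General Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Saad's formulae for the response function, generalization error and generalization consistency of the noisy linear perceptron with general gaussian inputs and a general gaussian prior. For these data-averaged quantities the error is $O(N^{-1/2})$, in a relative sense, provided the number of examples per weight and the predicted response matrix stay bounded. The proof uses one block inversion, one trace identity and the moments of sums of squared gaussians. It needs no complex analysis, no martingale or Poincaré inequality, and no differentiation of an asymptotic formula. For Saad's two families of priors, with isotropic inputs and nonzero signal in every group, we also show that his parameter values are the unique global optima at every finite size.

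**Keywords:** Generalization error, Gaussian priors, Response function, Ridge regression.

## 1 Introduction

A linear model trained on noisy examples errs for two reasons: it fits part of the noise, and its prior pulls it away from the rule that produced the data. For $N$ weights and $p$ examples, both effects are governed by a random matrix $R=(A+L)^{-1}$, in which $A$ describes the inputs and $L$ the prior. The average performance is known once we know the averages of $R$ and $R^2$.

Saad (1996), extending the isotropic analysis of Krogh and Hertz (1992), gave these averages for general gaussian inputs and priors as $N\to\infty$ with $\alpha=p/N$ fixed. His main result is a self-consistent equation for the response function, together with the performance measures it determines. These are his Eqs. (2.10)–(2.13) and (2.16), which we cite as S(2.10) and so on. For the average over the data he relies on the methods of Hertz, Krogh and Thorbergsson (1989) and Sollich (1994).

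Rigorous versions descend from the work of Marchenko and Pastur (1967). Liu and Dobriban (2020) differentiate a known deterministic equivalent of the resolvent. Hastie et al. (2022) use the local law of Knowles and Yin (2017). Jacot et al. (2020) treat gaussian data through concentration of the complex Stieltjes transform and fixed-point estimates. Cheng and Montanari (2022), Misiakiewicz and Saeed (2024) and Stark and Dörnemann (2026) obtain quantitative results that also cover non-gaussian inputs.

The shortest rigorous routes known to us begin by showing that a trace is close to its mean. Yaskov (2016), who treats the isotropic trace, quotes a martingale argument for this. The gaussian method of Hachem et al. (2008) combines the Poincaré inequality with integration by parts. Reaching $R^2$ then takes a second round of estimates, or a justified differentiation.

The closest work is that of Simon et al. (2023), whose derivation is explicitly nonrigorous. They observe that the averaged matrix is diagonal, remove one input component, and fix the resulting constant by a conservation law. They then differentiate to obtain second moments. We take the first three ideas from them. Removing a component is also standard in random matrix theory (Knowles and Yin, 2017) and in regression (El Karoui et al., 2013). Comparing quadratic forms with a random trace, rather than with its mean, goes back at least to Silverstein and Bai (1995).

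Two observations turn this outline into a short proof.

1. The conservation law has the same form as the self-consistent equation. Their difference is a linear relation with positive coefficients, which gives self-averaging and identifies the limit in one step.
2. The block inversion that gives a diagonal entry of $R$ gives its whole column. The average of $R^2$ then follows from one scalar linear equation.

No result from random matrix theory is used.

Section 2 states and proves the main theorem. Sections 3 and 4 apply it to Saad's two families of priors, and Section 5 discusses its scope. Appendix A contains a moment bound that is needed only when the prior is nearly singular.

## 2 Averaging the performance measures

### 2.1 Exact expressions

The data $D$ consist of $p\ge1$ pairs $(x^\mu,y^\mu)$ with

$$y^\mu=N^{-1/2}\,w^0\cdot x^\mu+\eta^\mu .$$

The inputs $x^\mu\sim\mathcal N(0,\Xi)$ and the noise variables $\eta^\mu\sim\mathcal N(0,\sigma^2)$ are all independent. The posterior is

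$$P(w|D)\propto\exp\Big[-\beta\sum_\mu\big(y^\mu-N^{-1/2}w\cdot x^\mu\big)^2-\beta\,w^T\mathcal Bw\Big],$$

where $\Xi$ and $\mathcal B$ are positive definite and $\sigma,\beta>0$.

Write $\mathbb E$ for the average over the data and $\bar w$ for the posterior mean. Put $\tau=\frac1N\mathrm{Tr}$, whatever the size of the matrix. The generalization error and consistency are defined by

$$\sigma^2\epsilon_g=\tfrac1N\,\mathbb E\,(\bar w-w^0)^T\Xi(\bar w-w^0),\qquad 
\sigma^2(\delta_g+\epsilon_g)=\mathbb E\,\tau\big(\Xi\,\mathrm{Cov}(w|D)\big).$$

Let $Z$ be the $p\times N$ matrix with rows $N^{-1/2}(\Xi^{-1/2}x^\mu)^T$. Its entries are independent $\mathcal N(0,1/N)$ variables. Set

$$A=Z^TZ,\quad L=\Xi^{-1/2}\mathcal B\,\Xi^{-1/2},\quad v=\Xi^{1/2}w^0/\sigma,\quad R=(A+L)^{-1},\quad H=RZ^T .$$

Saad's matrices $A$ and $L$ are obtained from ours by the similarity $X\mapsto\Xi^{-1/2}X\,\Xi^{1/2}$.

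Completing the square shows that $\Xi^{1/2}w/\sigma$ has posterior covariance $R/(2\beta\sigma^2)$ and posterior mean $Hy/\sigma=v-RLv+H\eta/\sigma$. Averaging over the noise gives

$$\epsilon_g=V+\frac1N(Lv)^T\,\mathbb E[R^2]\,Lv,\qquad \delta_g+\epsilon_g=\frac{\mathbb E\,\tau R}{2\beta\sigma^2},\tag{2.1}$$

where, since $HH^T=RAR=R-RLR$,

$$V:=\mathbb E\,\tau(HH^T)=\mathbb E\,\tau R-\tau\big(L\,\mathbb E[R^2]\big).\tag{2.2}$$

### 2.2 The response function

Let $l_1,\dots,l_N$ be the eigenvalues of $L$, and define $\Omega\in(0,\alpha)$ by

$$\Omega+\frac1N\sum_i\frac{\Omega}{l_i+\Omega}=\alpha .\tag{2.3}$$

The left side increases strictly from $0$ to $\infty$, so the root exists and is unique. Put $\mathcal G=(L+\Omega)^{-1}$ and $G=\tau\mathcal G$. Then (2.3) reads $\Omega=\alpha/(1+G)$, so $G$ is the unique positive solution of Saad's equation S(2.11),

$$G=\tau\Big(L+\frac{\alpha}{1+G}\Big)^{-1}.$$

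Finally, let

$$\Gamma=\frac{1+G}{1+\tau(L\mathcal G^2)}=\Big(1-\frac{\Omega^2}{\alpha}\,\tau(\mathcal G^2)\Big)^{-1}.\tag{2.4}$$

The two forms agree because $L\mathcal G^2=\mathcal G-\Omega\mathcal G^2$.

**Theorem.** *Suppose that $\alpha\le K$, that the operator norm $\|\mathcal G\|$ is at most $K$, and that $N\ge96K$. In any orthonormal eigenbasis of $L$, the matrices $\mathbb E[R]$ and $\mathbb E[R^2]$ are diagonal, with*

$$\mathbb E\,R_{ii}=\frac{1+O(N^{-1/2})}{l_i+\Omega},\qquad 
\mathbb E\,(R^2)_{ii}=\frac{\Gamma+O(N^{-1/2})}{(l_i+\Omega)^2}.\tag{2.5}$$

*For every rule $w^0$,*

$$1+\epsilon_g=\big(\Gamma+O(N^{-1/2})\big)\Big(1+\frac{|L\mathcal Gv|^2}{N}\Big),\qquad 
\delta_g+\epsilon_g=\frac{G\,\big(1+O(N^{-1/2})\big)}{2\beta\sigma^2}.\tag{2.6}$$

*The implied constants depend only on $K$.*

Since $G\le\|\mathcal G\|\le1/\Omega=(1+G)/\alpha$, the hypothesis at fixed $\alpha>0$ says only that the predicted response $G$ stays bounded. Appendix A shows that it cannot be dropped. We do not require $\Xi$ and $\mathcal B$ to commute, to be well conditioned, or to have limiting spectra.

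### 2.3 Proof of the theorem

For a random scalar $X$ we write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The Frobenius norm is $\|\cdot\|_F$.

**Symmetry.** The law of $Z$ is invariant under orthogonal changes of basis, so we may take $L$ diagonal. Reversing the sign of the $i$th column $z_i$ of $Z$ preserves this law, and reverses the signs of $R_{ij}$ and $(R^2)_{ij}$ for $j\ne i$. Hence $\mathbb E[R]$ and $\mathbb E[R^2]$ are diagonal.

**Removing one weight.** Delete row and column $i$ of $A+L$, invert, and fill the deleted places with zeros. Call the result $R_i$, and set

$$H_i=R_iZ^T,\qquad Q=I-ZH,\qquad Q_i=I-ZH_i=\Big(I+\sum_{j\ne i}\frac{z_jz_j^T}{l_j}\Big)^{-1}.\tag{2.7}$$

The last equality is the Woodbury identity, and it shows that $0\prec Q_i\preceq I$. None of $R_i,H_i,Q_i$ depends on $z_i$. The block inversion formula is

$$R=R_i+r_iu_iu_i^T,\qquad u_i=e_i-H_iz_i,\qquad r_i=R_{ii}=\frac1{l_i+q_i},\qquad q_i=z_i^TQ_iz_i .\tag{2.8}$$

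Since $Zu_i=Q_iz_i$, it gives $H-H_i=r_iu_i(Q_iz_i)^T$ and $Q_i-Q=r_i(Q_iz_i)(Q_iz_i)^T$. Moreover $r_i|Q_iz_i|^2\le r_iq_i\le1$. Therefore

$$0\le\mathrm{Tr}(Q_i-Q)\le1,\qquad \|H-H_i\|_F^2\le r_it_i,\qquad\text{where } t_i=|u_i|^2=1+|H_iz_i|^2 .\tag{2.9}$$

**Every $q_i$ is close to $\Omega$.** Let $\omega=\tau Q$. Given the other columns, $q_i$ has mean $\tau Q_i$ and variance $2N^{-2}\,\mathrm{Tr}\,Q_i^2\le2\alpha/N$. By (2.9),

$$\|q_i-\omega\|_2\le\sqrt{2\alpha/N}+1/N .$$

Also $\mathrm{Tr}\,Q=p-\mathrm{Tr}(AR)=p-\sum_j(1-l_jr_j)$, which is the conservation law

$$\omega+\frac1N\sum_j\frac{q_j}{l_j+q_j}=\alpha .$$

Subtract (2.3) from it. With $a_j=l_j/[(l_j+q_j)(l_j+\Omega)]\in[0,K]$, the result is

$$\Big(1+\frac1N\sum_ja_j\Big)(\omega-\Omega)=\frac1N\sum_ja_j(\omega-q_j).$$

Thus $|\omega-\Omega|\le\frac KN\sum_j|\omega-q_j|$, and so

$$\|q_i-\Omega\|_2\le(1+K)\big(\sqrt{2\alpha/N}+1/N\big).\tag{2.10}$$

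**The average of $R$.** We use the bound

$$\|r_i\|_6=O(1).\tag{2.11}$$

If $\min_j l_j\ge1/(2K)$, this is immediate from $r_i\le1/l_i$. Appendix A covers the remaining case. Put

$$\rho_i=(l_i+\Omega)r_i=1+(\Omega-q_i)r_i .$$

The Cauchy–Schwarz inequality and (2.10) give $\mathbb E\rho_i=1+O(N^{-1/2})$, which is the first part of (2.5).

**The average of $R^2$.** As in (2.2), $\tau(H_iH_i^T)\le\tau R_i$, and $\tau R_i\le\tau R$ by (2.8). Given the other columns, $|H_iz_i|^2$ is a sum of squared standard gaussians with nonnegative weights of total $\tau(H_iH_i^T)$. Minkowski's inequality and (2.11) therefore give $\|t_i\|_6=O(1)$.

Both $\|H\|_F$ and $\|H_i\|_F$ are at most $(N\tau R)^{1/2}$, so (2.9) gives

$$\big|\tau(HH^T)-\tau(H_iH_i^T)\big|\le2\,(r_it_i\,\tau R/N)^{1/2}.$$

It follows that $\mathbb E\,t_i=1+\mathbb E\,\tau(H_iH_i^T)=1+V+O(N^{-1/2})$.

By (2.8), the $i$th column of $R$ is $r_iu_i$. Hence $(l_i+\Omega)^2(R^2)_{ii}=\rho_i^2t_i$. Since $0\le\rho_i\le1+Kr_i$, Hölder's inequality gives

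$$\mathbb E\,|\rho_i^2t_i-t_i|\le\|q_i-\Omega\|_2\,\|r_i\|_6\,\|1+\rho_i\|_6\,\|t_i\|_6=O(N^{-1/2}).$$

We conclude that

$$\mathbb E\,(R^2)_{ii}=\frac{1+V+O(N^{-1/2})}{(l_i+\Omega)^2}.\tag{2.12}$$

Insert both averages into (2.2). As $\tau(L\mathcal G^2)\le G\le K$, we obtain

$$V=G-(1+V)\,\tau(L\mathcal G^2)+O(N^{-1/2}).$$

By (2.4), this says $1+V=\Gamma+O(N^{-1/2})$. Now (2.12) is the second part of (2.5), and substitution into (2.1) gives (2.6). ∎

### 2.4 The original form of the result

The first part of (2.5) is S(2.10). It also gives S(2.12): for any fixed matrix $C$, the difference $\mathbb E\,\mathrm{Tr}(CR)-\mathrm{Tr}(C\mathcal G)$ is $O(N^{-1/2})$ times the trace norm of $C$. The second part of (2.6) is S(2.16).

Denote the leading term of the error in (2.6) by

$$\bar\epsilon_g=\Gamma\big(1+|L\mathcal Gv|^2/N\big)-1 .$$

Since $\|L\mathcal G\|\le1$, we have $\epsilon_g=\bar\epsilon_g+O(N^{-1/2})$ whenever the signal-to-noise ratio $|v|^2/N$ is bounded.

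Saad writes $\bar\epsilon_g$ through a derivative of the deterministic function $G$, which is smooth by the implicit function theorem. For a symmetric variation $\dot L$, differentiating S(2.11) gives $\dot G=-\tau(\mathcal G^2\dot L)+\alpha^{-1}\Omega^2\tau(\mathcal G^2)\,\dot G$. That is,

$$\dot G=-\Gamma\,\tau(\mathcal G^2\dot L).\tag{2.13}$$

By (2.4), $\Gamma-1=G-\Gamma\tau(L\mathcal G^2)$. Consequently

$$\bar\epsilon_g=G-\Gamma\,\tau\big[\mathcal G^2(L-Lvv^TL)\big]
=G+\sum_{jk}\Big(\mathcal B-\frac{\mathcal Bw^0w^{0T}\mathcal B}{\sigma^2}\Big)_{jk}\frac{\partial G}{\partial\mathcal B_{jk}},\tag{2.14}$$

where the sum is the derivative of $G$ in the indicated direction. This is S(2.13).

## 3 Diagonal priors with several groups

### 3.1 Generalization error

Take $\Xi=\sigma_x^2I$ and $L=\sum_a\lambda_aP_a$. Here $\lambda_a>0$, and the $P_a$ are nonzero orthogonal projections summing to $I$. For a diagonal prior they project onto groups of coordinates. Put $\kappa_a=\tau P_a$ and $\nu_a=|P_av|^2/N$.

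For fixed $\lambda_a$ and bounded $\alpha$ the theorem applies, and (2.14) becomes

$$\bar\epsilon_g=G-\Gamma\sum_a\frac{\lambda_a(\kappa_a-\lambda_a\nu_a)}{(\lambda_a+\Omega)^2},\qquad 
\Gamma^{-1}=1-\frac{\Omega^2}{\alpha}\sum_a\frac{\kappa_a}{(\lambda_a+\Omega)^2}.\tag{3.1}$$

With two groups this is S(3.17).

### 3.2 Optimal penalties

The optimum can be found without taking a limit. We replace the fixed rule by a random one using symmetry, as do Dicker (2016) and Richards, Mourtada and Rosasco (2021). The classical argument for the best linear estimator then applies. Asymptotic results on optimal matrix and group penalties appear in Wu and Xu (2020) and Ignatiadis and Lolas (2020).

**Proposition.** *In the setting of Section 3.1, suppose that every $\nu_a>0$. For all $N,p\ge1$, the unique minimizer of $\epsilon_g$ is $\lambda_a=\kappa_a/\nu_a$. At this point $\epsilon_g=\mathbb E\,\tau R$, and $\delta_g=0$ exactly when $\beta=1/(2\sigma^2)$.*

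*Proof.* In a basis adapted to the $P_a$, the matrix $\mathbb E[R^2]$ is diagonal by sign symmetry. Exchanging columns of $Z$ shows that its diagonal is constant on each group. We may therefore replace $vv^T$ in (2.1) by $S=\sum_a(\nu_a/\kappa_a)P_a$. Since $RL=I-HZ$,

$$\epsilon_g=\mathbb E\,\tau\big[HH^T+(I-HZ)S(I-HZ)^T\big].$$

Let $R_*$ and $H_*=SZ^T(I+ZSZ^T)^{-1}$ be the values of $R$ and $H$ at $L=S^{-1}$. Completing the square, the bracket equals

$$R_*+(H-H_*)(I+ZSZ^T)(H-H_*)^T .$$

Thus $\epsilon_g\ge\mathbb E\,\tau R_*$, with equality exactly when $H=H_*$ almost surely. In that case $(A+L)H_*=Z^T=(A+S^{-1})H_*$. This gives $(LS-I)Z^T=0$ almost surely, and hence $L=S^{-1}$. The claim about $\delta_g$ follows from (2.1). ∎

### 3.3 Stability of the isotropic prior

Let $\nu=\sum_a\nu_a>0$. By the proposition with a single group, the best isotropic penalty is $\lambda=1/\nu$. When every $\lambda_a$ equals $\lambda$, the first sum in (3.1) vanishes for all $\Omega$. The variations of $\Gamma$ and $\Omega$ therefore contribute nothing to the derivative of that term. Using (2.13) for the derivative of $G$, we find at this point

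$$\frac{\partial\bar\epsilon_g}{\partial\lambda_a}=\frac{2\Gamma\Omega}{(\lambda+\Omega)^3}\Big(\frac{\nu_a}{\nu}-\kappa_a\Big).\tag{3.2}$$

The isotropic prior can thus be improved at first order unless all the ratios $\nu_a/\kappa_a$ agree. This is S(3.19), with Saad's perturbation read as a decrease of $\lambda_1$.

## 4 Priors with constant off-diagonal blocks

Keep $\Xi=\sigma_x^2I$, and let $L$ be block diagonal with $M\times M$ blocks $\lambda_dI+\lambda_o\mathbf 1\mathbf 1^T$, where $M\ge2$. Let $P_1$ project onto the vectors that are constant on each block, and let $P_2=I-P_1$. This is the setting of Section 3, with

$$\lambda_1=\lambda_d+M\lambda_o>0,\qquad\lambda_2=\lambda_d>0,\qquad\kappa_1=\frac1M,\qquad\nu_1=\frac{\mu_2}M,\qquad\nu_2=\mu_1-\frac{\mu_2}M,$$

where $\mu_1=|v|^2/N$ and $\mu_2=\frac1N\sum_{\text{blocks }b}\big(\sum_{i\in b}v_i\big)^2$. The error is therefore given by (3.1).

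If $0<\mu_2<M\mu_1$, the proposition gives Saad's values as the unique optimum:

$$\lambda_d=\frac{M-1}{M\mu_1-\mu_2},\qquad\lambda_o=\frac{\mu_1-\mu_2}{\mu_2(M\mu_1-\mu_2)} .$$

At the best isotropic prior, (3.2) shows that $\partial\bar\epsilon_g/\partial\lambda_o$ is a positive multiple of $\mu_2-\mu_1$. This is S(4.25), with the same sign convention as before.

## 5 Discussion

The data add a random amount $q_i$ to the penalty on weight $i$. These amounts nearly coincide, because each is close to the same trace, and the conservation law leaves $\Omega$ as their only possible common value. This is why no separate concentration theorem is needed. The factor $\Gamma$, often found by differentiation, appears here as the mean squared length of the vector $u_i$ in the block inversion.

Like Saad's result, the theorem concerns gaussian inputs and averages over the data. It does not replace the results cited in Section 1 on non-gaussian inputs or on fluctuations between data sets. Saad's remarks on the choice of group size and on the form of the MAP solution are separate from the main result and have not been treated here.

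## References

Cheng, C. and Montanari, A. (2022). Dimension free ridge regression. arXiv:2210.08571.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 1–37.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, 110, 14557–14562.

Hachem, W., Khorunzhiy, O., Loubaton, P., Najim, J. and Pastur, L. (2008). A new approach for mutual information analysis of large dimensional multi-antenna channels. *IEEE Trans. Inform. Theory*, 54, 3987–4004.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 50, 949–986.

Hertz, J. A., Krogh, A. and Thorbergsson, G. I. (1989). Phase transitions in simple learning. *J. Phys. A*, 22, 2133–2150.

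Ignatiadis, N. and Lolas, P. (2020). σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.

Jacot, A., Şimşek, B., Spadaro, F., Hongler, C. and Gabriel, F. (2020). Kernel alignment risk estimator: risk prediction from training data. arXiv:2006.09796.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, 169, 257–352.

Krogh, A. and Hertz, J. A. (1992). Generalization in a linear perceptron in the presence of noise. *J. Phys. A*, 25, 1135–1147.

Liu, S. and Dobriban, E. (2020). Ridge regression: structure, cross-validation, and sketching. *ICLR*. arXiv:1910.02373.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sbornik*, 1, 457–483.

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

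Richards, D., Mourtada, J. and Rosasco, L. (2021). Asymptotics of ridge(less) regression under general source condition. *AISTATS*. arXiv:2006.06386.

Saad, D. (1996). General Gaussian priors for improved generalization. *Neural Networks*, 9, 937–945.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 54, 175–192.

Simon, J. B., Dickens, M., Karkada, D. and DeWeese, M. R. (2023). The eigenlearning framework: a conservation law perspective on kernel regression and wide neural networks. *Trans. Mach. Learn. Res.* arXiv:2110.03922.

Sollich, P. (1994). Finite-size effects in learning and generalization in linear perceptrons. *J. Phys. A*, 27, 7771–7784.

Stark, T. and Dörnemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

Wu, D. and Xu, J. (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. arXiv:2006.05800.

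Yaskov, P. (2016). A short proof of the Marchenko–Pastur theorem. *C. R. Math.*, 354, 319–322.

## A Nearly singular priors

**Proof of (2.11) when $\min_jl_j<1/(2K)$.** The hypothesis $\|\mathcal G\|\le K$ means $\min_jl_j+\Omega\ge1/K$, so here $\Omega\ge1/(2K)$. Put $\theta=\Omega^2/(2\alpha)\ge1/(8K^3)$, and call column $j$ *weak* if $l_j<\theta$. By (2.3), the number $m$ of weak columns satisfies

$$m\le(p-N\Omega)(1+\theta/\Omega)\le p-N\Omega/2 .$$

Fix $i$, and let $P$ project onto the orthogonal complement of the weak columns other than $z_i$. Its rank is almost surely a constant $d\ge N/(4K)\ge24$. Put $n=Pz_i/|Pz_i|$. The Cauchy–Schwarz inequality and (2.7) give

$$|Pz_i|^2=(n\cdot z_i)^2\le q_i\,n^TQ_i^{-1}n\le q_i\,(1+Y/\theta),\qquad Y=\sum_{j\ne i,\ l_j\ge\theta}(n\cdot z_j)^2 .$$

The variable $X=N|Pz_i|^2$ is chi-square with $d$ degrees of freedom. Given $z_i$ and the weak columns, $NY$ is chi-square with a fixed number, at most $N$, of degrees of freedom. Hence $Y$ is independent of $X$, and $\|Y\|_6=O(1)$. Finally,

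$$\mathbb E\,X^{-6}=\frac1{(d-2)(d-4)\cdots(d-12)}\le\Big(\frac2d\Big)^6 .$$

Since $r_i\le1/q_i\le(1+Y/\theta)N/X$, we obtain $\|r_i\|_6\le8K\,(1+8K^3\|Y\|_6)=O(1)$. ∎

**The bound on $\mathcal G$ cannot be omitted.** Take $p=N+1$ and $L=\lambda I$. By (2.3), $\Omega\ge1/N$, so $G\le N$ for every $\lambda>0$. As $\lambda\downarrow0$, the matrix $Q_i$ in (2.7) decreases to a projection of rank two. Thus $Nq_i$ decreases to a chi-square variable with two degrees of freedom, whose reciprocal has infinite mean. By monotone convergence, $\mathbb E\,\tau R\to\infty$ at each fixed $N$. So (2.5) cannot hold uniformly over all positive definite priors.
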